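# The Price of Tuning Only the Learning Rate in Parameter-free Online Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Parameter-free online algorithms have regret $\tilde O(\|u\|\sqrt T)$ against every competitor $u$. All the known ones move the iterate back towards its starting point from time to time. We prove that this is necessary, and we determine what gradient descent can achieve when its learning rate is an *arbitrary* function of the losses seen so far.

Without a known horizon, the optimal regret against the unit ball is $\Theta(\sqrt T\ln T)$. For $p>1$, a bound $O((1+\|u\|^p)T^\alpha)$ is achievable if and only if $\alpha\ge p/(2p-1)$. Both facts follow from one trade-off, which we characterize up to absolute constants. The lower bounds hold in the plane, and in high dimension the polynomial one extends to momentum and Adam. The matching algorithm uses truncated linear models and has a closed-form update.

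With a known horizon we find the optimal leading constant, and the number of restarts needed to recover the unrestricted rate. We also give a doubling trick that makes truncated gradient descent parameter-free.

## 1. Introduction

In unconstrained Online Convex Optimization (OCO), a learner picks $w_t\in\mathbb R^d$ in round $t$ and then sees a convex, 1-Lipschitz loss $\ell_t$. It is compared with each fixed $u\in\mathbb R^d$ through

$$\operatorname{Regret}_T(u)=\sum_{t=1}^T\big(\ell_t(w_t)-\ell_t(u)\big).$$

Online Gradient Descent (OGD) with learning rate $\|u\|/\sqrt T$ has regret at most $\|u\|\sqrt T$ (Zinkevich, 2003). Parameter-free algorithms lose only a logarithmic factor without knowing $\|u\|$ or $T$. However, they are not OGD with a clever learning rate, since they also rescale or restart the iterate.

Many practical methods do choose only the length of the step. Examples are truncated-model updates (Asi and Duchi, 2019), importance weight aware updates (Karampatziakis and Langford, 2011), DoG (Ivgi et al., 2023), and the gradient descent form of Prodigy (Mishchenko and Defazio, 2024).

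Chen, Cutkosky and Orabona (2022) set out to combine the stability of truncated models with parameter-free regret. They considered adapting the learning rate of truncated OGD by a doubling trick, found this difficult, and designed an implicit coin-betting algorithm instead. Their discussion leaves a basic question open: *what regret can be obtained by choosing only the learning rate?*

We answer this question. In the table, "anytime" means that one learner must satisfy the bound for all $T$, and $\Lambda=\ln(\|u\|\sqrt T/\epsilon)$.

| Guarantee | Unrestricted learner | Best learning-rate rule |
|---|---|---|
| Anytime, $\Vert u\Vert\le1$ | $\Theta(\sqrt T)$ | $\Theta(\sqrt T\ln T)$ |
| Anytime, $O((1+\Vert u\Vert^p)T^\alpha)$ | $\alpha=1/2$ | $\alpha=p/(2p-1)$ |
| Known $T$, regret $\epsilon$ at $u=0$ | $\Theta(\Vert u\Vert\sqrt{T\Lambda})$ | $(1+o(1))\Vert u\Vert\sqrt T\,\Lambda$ |

So the familiar bound $(1+\|u\|^2)\sqrt T$ of Follow-The-Regularized-Leader (FTRL) becomes $(1+\|u\|^2)T^{2/3}$. A nearly linear dependence on $\|u\|$ rules out every exponent $\alpha<1$. The lower bounds also apply to every learner that never moves away from a point where the current loss is zero. Truncated OGD has this stability property, and no parameter-free algorithm can have it.

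Our main contribution is the complete anytime trade-off, given by Theorems 1 and 3. Sections 2 and 3 cover related work and definitions. Section 4 gives the lower bounds and Section 5 the matching algorithm. Section 6 treats a known horizon and Section 7 allows restarts. Full proofs are in the Appendix.

## 2. Related work

**Parameter-free OCO Algorithms.** Streeter and McMahan (2012) used a doubling trick whose logarithmic factor lies outside the square root. Optimal bounds later came from potentials and coin-betting (McMahan and Orabona, 2014; Orabona and Pál, 2016; Cutkosky and Orabona, 2018; Zhang et al., 2022), centered mirror descent (Jacobsen and Cutkosky, 2022), and conic lifting (Grand-Clément et al., 2026). Chen et al. (2022) and Jacobsen and Cutkosky (2022) gave implicit versions. None of these algorithms moves only along the current gradient.

**Learning Rates on Unbounded Domains.** The closest result is by Orabona and Pál (2018), who show that the rate $1/\sqrt t$ can cause regret $\Omega(T^{3/2})$. Fang et al. (2020) repair mirror descent by mixing the iterate with the initial point. We know of no earlier result showing that such a repair is needed for *every* adaptive rate, or giving the best regret without it.

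Streeter and McMahan (2010) separate nonincreasing global rates from per-coordinate rates on a bounded domain. Optimal rates for projected OGD, including adaptive ones, are studied in arXiv:2612.44646. The guarantees of DoG and Prodigy concern a fixed objective, so our lower bounds do not contradict them.

**Techniques.** Our adversaries first draw the learner away from the origin and then punish it. This pattern is due to Cutkosky and Boahen (2016), who punish with one large gradient. We use many nearly orthogonal unit gradients, in the spirit of Nemirovski and Yudin (1983) and Abernethy et al. (2008). Our upper bounds use the regret decomposition of Chen et al. (2022), the analysis of projection steps (Polyak, 1969; Crammer et al., 2006), and the distance-based rate of DoG.

## 3. Preliminary

All norms are Euclidean, $w_1=0$, $g_t\in\partial\ell_t(w_t)$, and $[z]_+=\max\{z,0\}$.

**Learning-rate Rules.** A *learning-rate rule*, or *rule*, is a deterministic learner of the form

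$$w_{t+1}=w_t-\eta_tg_t,\qquad \eta_t\ge0,$$

where $\eta_t$ is any function of $\ell_1,\dots,\ell_t$. Our lower bounds use only *truncated linear losses* $w\mapsto[c+\langle a,w\rangle]_+$ with $\|a\|\le1$, including the zero loss. The learner needs to have the above form only on these losses, so implicit updates are covered as well.

**Truncated Linear Models.** For a nonnegative loss, the model of Asi and Duchi (2019) is $[\ell_t(w_t)+\langle g_t,w-w_t\rangle]_+$. The proximal step on it with nominal rate $\lambda_t>0$ is

$$h_t=\min\Big\{1,\frac{\ell_t(w_t)}{\lambda_t\|g_t\|^2}\Big\},\qquad g_t^+=h_tg_t,\qquad w_t^+=w_t-\lambda_tg_t^+. \tag{1}$$

We set $h_t=1$ if $g_t=0$. We also set $h_t=1$ if the losses are not known to be nonnegative, and all our regret bounds remain valid. Define

$$q_t=\|g_t\|^2-\|g_t-g_t^+\|^2=(2h_t-h_t^2)\|g_t\|^2\in[0,1],\qquad Q_T=\sum_{t=1}^Tq_t .$$

The decomposition of Chen et al. (2022) is

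$$\ell_t(w_t)-\ell_t(u)\le\langle g_t,w_t-w_t^+\rangle+\langle g_t^+,w_t^+-u\rangle. \tag{2}$$

To check it, write the right side as $h_t\langle g_t,w_t-u\rangle+(1-h_t)h_t\lambda_t\|g_t\|^2$. The first term is at least $h_t(\ell_t(w_t)-\ell_t(u))$ by convexity. If $h_t<1$, the second term equals $(1-h_t)\ell_t(w_t)$, and $\ell_t(u)\ge0$.

For any $v$, any $\nu>0$ and $v^+=v-\nu g_t^+$, expanding the squares gives

$$\langle g_t,v-v^+\rangle+\langle g_t^+,v^+-u\rangle=\frac{\|v-u\|^2-\|v^+-u\|^2}{2\nu}+\frac{\nu q_t}2. \tag{3}$$

**Stability.** Call a learner *Fejér monotone* if $\|w_{t+1}-z\|\le\|w_t-z\|$ whenever $\ell_t\ge0$ and $\ell_t(z)=0$. The step (1) has this property, because $h_t\lambda_t\|g_t\|^2\le\ell_t(w_t)\le\langle g_t,w_t-z\rangle$.

Conversely, a deterministic Fejér monotone learner acts as a rule on truncated linear losses with a zero. If $\ell_t(w_t)=0$, taking $z=w_t$ shows that it does not move. Otherwise, the linear function $z\mapsto\langle w_{t+1}-w_t,z\rangle$ is bounded below on the half-space $\{\ell_t=0\}$. This forces $w_{t+1}-w_t$ to be a nonnegative multiple of $-g_t$. Every loss in our lower bounds has a zero.

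## 4. Difficulties in Making Gradient Descent Parameter-free

An unrestricted learner can return to the origin in one round. A rule cannot, and its distance from the origin becomes more costly as the game gets longer.

**Lemma 1.** *Let $d\ge2$. If a rule is at distance $r$ from the origin, then $n$ further truncated linear losses can increase its regret against $0$ by at least $r\sqrt n$.*

*Proof.* Suppose that the iterate is $w$ and $N$ rounds remain. Choose a unit vector $a$ with $\langle a,w\rangle=\|w\|/\sqrt N$ and play $[\langle a,\cdot\rangle]_+$. Every point of the line $w+\mathbb Ra$ has squared norm at least $\|w\|^2(1-1/N)$. Hence $\|w\|^2/N$ never decreases, and each round costs at least $r/\sqrt n$. The origin pays nothing. ∎

We now measure how far a rule must go to remain competitive. A *schedule* is a nondecreasing $\rho:[1,\infty)\to(0,\infty)$ with $\rho(2t)\le2\rho(t)$. A learner *keeps up with* $\rho$ if there is a $t_0$ such that, on every loss sequence,

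$$\operatorname{Regret}_t(u)\le\tfrac15\,t\rho(t)\qquad\text{for all }t\ge t_0\text{ and }\|u\|\le\rho(t).$$

This is a weak requirement, since never moving already guarantees $t\rho(t)$. Define

$$b_\rho(T)=\sqrt T\sum_{k\ge0:\ 2^k\le\sqrt T}\rho(2^k).$$

**Theorem 1.** *There is an absolute constant $c>0$ with the following property. Let $d\ge2$, and let a rule keep up with a schedule $\rho$. Then, for every sufficiently large $T$, some sequence of truncated linear losses gives*

$$\operatorname{Regret}_T(0)\ge c\,b_\rho(T).$$

*Proof sketch.* Between rounds $t/8$ and $t$, the adversary plays gradients almost tangent to the circle through the iterate. The learner gains a small multiple of $\rho(t)$ per round, while a competitor in the tangent direction gains more. To keep up, the learner must travel a distance comparable to its norm. Each step has a small outward component, so the norm grows by $\Omega(\rho(t))$.

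The iterate therefore spirals outwards, and these increments add up over all time scales. After about $\sqrt T$ rounds we apply Lemma 1. ∎

**Momentum and Preconditioning.** In high dimension the polynomial obstruction applies to a wider class. Call a vector *flat* if its coordinates have equal absolute values. Call a learner *decay-free* if $w_t-w_{t+1}$ is a nonnegative combination of $g_1,\dots,g_t$ whenever these vectors are all flat.

This class contains momentum with arbitrary nonnegative adaptive coefficients. It also contains diagonal AdaGrad, RMSProp and Adam with any adaptive global learning rate and no weight decay. On flat gradients their preconditioners are multiples of the identity.

**Theorem 2.** *Let $T\ge2$ and let $d\ge T$ be a power of $4$. Suppose that a possibly randomized decay-free learner has $\mathbb E\operatorname{Regret}_T(0)\le B$, with $B>0$, on every fixed loss sequence. Then, for every $U\ge12B/\sqrt T$, there is a $u$ of norm $U$ and a single truncated linear loss whose repetition gives*

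$$\mathbb E\operatorname{Regret}_t(u)\ge Ut/2\qquad\text{for all }t\le\sqrt T/6.$$

## 5. Optimal Anytime Learning Rates with Truncated Linear Models

To match Theorem 1, we would like to restart OGD each time its learning rate changes. A rule is not allowed to restart, so we simulate the restart.

We write the iterate as $v+x$, where $v$ is the iterate of the restarted algorithm. At a restart we transfer $v$ into $x$, which leaves the sum unchanged. The residual $x$ takes Polyak steps on the truncated linear loss $[\langle g_t,\cdot\rangle]_+$. Both parts move along $-g_t$, so their sum does too.

> **Algorithm 1: Anytime rule for a schedule $\rho$**
>
> Let $D_k=\rho(2^k)$ and $\nu_k=2^{-k}D_k$. Initialize $v=x=0$ and $k=S=0$. For $t=1,2,\dots$:
>
> 1. Predict $w_t=v+x$. Receive $\ell_t(w_t)$ and $g_t$.
> 2. Set $\mu_t=[\langle g_t,x\rangle]_+/\|g_t\|^2$, or $\mu_t=0$ if $g_t=0$.
> 3. Compute $g_t^+$ from (1) with $\lambda_t=\nu_k+\mu_t$.
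> 4. Update $v\leftarrow v-\nu_kg_t^+$, $\;x\leftarrow x-\mu_tg_t^+$, $\;S\leftarrow S+q_t$.
> 5. If $\|v\|\ge6D_k$ or $S\ge4^k$, set $x\leftarrow x+v$, $\;v\leftarrow0$, $\;S\leftarrow0$, $\;k\leftarrow k+1$.

**Theorem 3.** *Algorithm 1 is a learning-rate rule. For all $T$, all $u$, and all $\tau\ge1$ with $\rho(\tau)\ge\|u\|$, it satisfies*

$$\operatorname{Regret}_T(u)\le72\,b_\rho(\max\{1,Q_T\})+64\,\tau\rho(\tau).$$

*When run with the schedule $t\mapsto\rho(512t)$, it keeps up with $\rho$ and has $\operatorname{Regret}_T(0)\le C\,b_\rho(T)$ for all $T$, where $C$ is an absolute constant.*

*Proof sketch.* The right side of (2) splits into a term for $v$ and a term for $x$. Transferring a vector $z$ costs at most $\|z\|\sqrt{Q_T}$, which matches Lemma 1. The transfers with $4^k\le Q_T$ produce $b_\rho$. Later transfers occur only when $v$ has moved far. Once $D_k\ge\|u\|$, such a move earns enough to pay for both the transfer and the next phase. ∎

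Theorems 1 and 3 together show that **the least regret at the origin, among rules that keep up with $\rho$, is $\Theta(b_\rho(T))$ for every schedule $\rho$.**

**Corollary 4.** *Let $d\ge2$, and consider guarantees of a single rule that hold for all $T$.*

1. *Regret $O(\sqrt T\ln(eT))$ against the unit ball is achievable, and $o(\sqrt T\ln T)$ is not.*
2. *Let $\varphi>0$ satisfy $\varphi(T)=o(T)$. A bound $F(\|u\|)\varphi(T)$, for some nondecreasing $F$, is achievable if and only if $\varphi(T)/(\sqrt T\ln T)\to\infty$.*
3. *Let $p>1$. A bound $O((1+\|u\|^p)T^\alpha)$ is achievable if and only if $\alpha\ge p/(2p-1)$. This condition is also necessary for dimension-independent bounds on the expected regret of decay-free learners.*

**Comparison with Parameter-Free Bounds.** For $\rho(t)=t^a$ with $0<a\le1$, Theorem 3 gives $O(\|u\|^{1+1/a}+(\sqrt T)^{1+a})$. Cutkosky and Mhammedi (2024) show that an unknown Lipschitz constant $G$ costs about $\|u\|^{1+1/a}+G^{1+a}$. Lemma 1 explains the resemblance: against a rule, $T$ unit gradients act like one gradient of norm $\sqrt T$.

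**No Overshooting.** Algorithm 1 always sets $w_{t+1}=w_t^+$. It therefore never passes the corner of the truncated model, and it is Fejér monotone. Each round takes $O(d)$ time and one subgradient.

## 6. Variant with a Known Horizon

When $T$ is known, the price is only logarithmic, and we can identify its leading constant. The optimal rule is a truncated version of DoG with a fixed denominator. We call $M_t$ below the *stake*.

> **Algorithm 2: Distance-based rule with parameters $s,M_1>0$**
>
> In round $t$, take the step (1) with $\lambda_t=M_t/s^2$. Set $w_{t+1}=w_t^+$ and $M_{t+1}=\max\{M_t,s\|w_{t+1}\|\}$.

**Theorem 5.** *Fix $T$ and $\epsilon,U>0$, and let $\Lambda=\ln(U\sqrt T/\epsilon)$.*

*(a) Let $d\ge2$ and $1\le\Lambda\le\sqrt T/2$. For every rule that guarantees $\operatorname{Regret}_T(0)\le\epsilon$, there are truncated linear losses and a $u$ of norm $U$ with*

$$\operatorname{Regret}_T(u)\ge U\sqrt T(\Lambda-1)-U(\Lambda^2+1).$$

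*(b) Let $\gamma\in(0,1]$. Algorithm 2 with $s=(1+\gamma)\sqrt T$ and $M_1=2\epsilon$ satisfies, for all $u$,*

$$\operatorname{Regret}_T(u)\le\epsilon+\big((1+\gamma)\sqrt T+1\big)\|u\|\ln\Big(1+\frac{6\|u\|\sqrt T}{\gamma\epsilon}\Big).$$

The two bounds differ by a factor $1+\gamma+o(1)$ when $\Lambda\to\infty$ and $\Lambda=o(\sqrt T)$. Since $\gamma$ is arbitrary, the leading constant is $1$.

**Relation to Coin-Betting.** By Lemma 1, a rule can bet at most a fraction $1/\sqrt{T-t}$ of its wealth $\epsilon-\operatorname{Regret}_t(0)$. The rate $U\sqrt{T\Lambda}$ of coin-betting comes from fractions of order $\sqrt{\Lambda/T}$. This gap is what moves the logarithm outside the square root.

## 7. Tighter Regret Guarantees through Restarts

A *rule with $k$ jumps* may choose $w_{t+1}$ arbitrarily in at most $k$ rounds, and otherwise acts as a rule. The only jumps our algorithm needs are restarts at the origin.

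> **Algorithm 3: Restarted rule with parameters $n\ge1$ and $m>0$**
>
> Run Algorithm 2 with $s=3\sqrt n$ and initial stake $m$. End the episode when its sum of $q_t$ reaches $n$. Start the next episode at the origin, with half of the final stake.

**Theorem 6.** *Use the notation of Theorem 5. Let $d\ge T$ and $6(k+1)\le\Lambda\le\sqrt T/2$. Among rules with $k$ jumps that guarantee $\operatorname{Regret}_T(0)\le\epsilon$, the optimal worst-case regret against competitors of norm $U$ is*

$$\Theta\Big(U\Lambda\sqrt{T/(k+1)}\Big).$$

*Algorithm 3 attains it with $n=T/(k+1)$ and $m=2\epsilon$.*

Thus $\Theta(\Lambda)$ restarts are necessary and sufficient for the unrestricted rate $U\sqrt{T\Lambda}$.

**An Optimal Doubling Trick.** We can also remove the knowledge of $T$ and $k$. Start with $n=L=1$. In epoch $i=0,1,\dots$, run Algorithm 3 from the origin with $m=\epsilon2^{-i}$. After each round, apply the first of the following cases that holds.

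- If the stake has reached $e^Lm$, end the epoch and set $L\leftarrow2L$ and $n\leftarrow\max\{1,n/2\}$.
- If $L$ episodes are complete, end the epoch and set $n\leftarrow2n$.

**Theorem 7.** *Let $\Lambda_T=\ln(e+\|u\|(1+Q_T)^2/\epsilon)$. For all $T$ and $u$, this algorithm satisfies*

$$\operatorname{Regret}_T(u)\le\epsilon+O\big(\|u\|\sqrt{Q_T\Lambda_T}+\|u\|\Lambda_T\big).$$

This has the form of the bound in Theorem 1 of Chen et al. (2022). The new point is that restarted truncated OGD attains it.

**Coordinate-wise Updates.** Chen et al. (2022) also ask for a coordinate-wise algorithm with a closed-form update. Run one copy of the doubling trick per coordinate, with nominal rates $\lambda_{t,i}$ and the common factor

$$h_t=\min\Big\{1,\ \ell_t(w_t)\Big/\sum_i\lambda_{t,i}g_{t,i}^2\Big\}.$$

The proof of (2) is unchanged, and its right side is a sum over coordinates. The proof of Theorem 7 bounds each summand using only $h_t\in[0,1]$. The regret is therefore at most the sum of the $d$ one-dimensional bounds.

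## 8. Conclusion

No choice of learning rates makes gradient descent parameter-free. The cost is polynomial without a known horizon and a factor of order $\sqrt\Lambda$ with one. Steps on truncated linear models attain the optimal trade-offs, and restarts remove the cost.

Our results concern adversarial regret, and only Theorem 2 treats randomized learners. That theorem needs high dimension. We leave open how much momentum can help when the dimension is fixed.

## References

- J. Abernethy, P. Bartlett, A. Rakhlin, A. Tewari. Optimal strategies and minimax lower bounds for online convex games. COLT, 2008.
- H. Asi, J. Duchi. Stochastic (approximate) proximal point methods: convergence, optimality, and adaptivity. SIAM J. Optim., 2019.
- K. Chen, A. Cutkosky, F. Orabona. Implicit parameter-free online learning with truncated linear models. ALT, 2022.
- K. Crammer, O. Dekel, J. Keshet, S. Shalev-Shwartz, Y. Singer. Online passive-aggressive algorithms. JMLR, 2006.
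- A. Cutkosky, K. Boahen. Online convex optimization with unconstrained domains and losses. NeurIPS, 2016.
- A. Cutkosky, Z. Mhammedi. Fully unconstrained online learning. NeurIPS, 2024.
- A. Cutkosky, F. Orabona. Black-box reductions for parameter-free online learning in Banach spaces. COLT, 2018.
- H. Fang, N. Harvey, V. Portella, M. Friedlander. Online mirror descent and dual averaging: keeping pace in the dynamic case. ICML, 2020.
- J. Grand-Clément, J. Kwon, F. Orabona. Conic-lifting for learning-rate-free convex optimization. arXiv:2610.39531, 2026.
- M. Ivgi, O. Hinder, Y. Carmon. DoG is SGD's best friend: a parameter-free dynamic step size schedule. ICML, 2023.
- A. Jacobsen, A. Cutkosky. Parameter-free mirror descent. COLT, 2022.
- N. Karampatziakis, J. Langford. Online importance weight aware updates. UAI, 2011.
- H. B. McMahan, F. Orabona. Unconstrained online linear learning in Hilbert spaces. COLT, 2014.
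- *Minimax regret and uniqueness of optimal stepsizes for projected online gradient descent.* arXiv:2612.44646.
- K. Mishchenko, A. Defazio. Prodigy: an expeditiously adaptive parameter-free learner. ICML, 2024.
- A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization.* Wiley, 1983.
- F. Orabona, D. Pál. Coin betting and parameter-free online learning. NeurIPS, 2016.
- F. Orabona, D. Pál. Scale-free online learning. Theoret. Comput. Sci., 2018.
- B. Polyak. Minimization of unsmooth functionals. USSR Comput. Math. Math. Phys., 1969.
- M. Streeter, H. B. McMahan. Less regret via online conditioning. arXiv:1002.4862, 2010.
- M. Streeter, H. B. McMahan. No-regret algorithms for unconstrained online convex optimization. NeurIPS, 2012.
- Z. Zhang, A. Cutkosky, I. Paschalidis. PDE-based optimal strategy for unconstrained online learning. ICML, 2022.
- M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. ICML, 2003.

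## Appendix A. Proof of Theorem 1

In all the lower bounds, rounds that are not otherwise specified have the zero loss. A rule does not move in such rounds.

Let $k_0\ge1$ be the least integer with $8^{k_0}\ge t_0$. Let $K$ be the largest integer with $8^K\le\sqrt T/100$, and take $T$ large enough that $K\ge k_0$. For $k_0\le k\le K$, phase $k$ consists of the rounds $8^{k-1}<t\le8^k$.

Each phase begins with *active* rounds, which use the loss

$$\ell_t(w)=[\rho(8^K)-\langle c_t,w\rangle]_+ .$$

Write $D=\rho(8^k)$. We will ensure that

$$\|c_t\|\le1,\qquad 0\le\langle c_t,w_t\rangle\le D/2. \tag{4}$$

Then $g_t=-c_t$. Against any $u$ with $\|u\|\le\rho(8^K)$, the regret of the round is $\langle c_t,u-w_t\rangle$.

Let $y$ be the iterate at the start of the phase and let $r=\|y\|$.

**Case $r\le D/4$.** Choose a unit vector $e$ with $y=re$. Play $c_t=e$ as long as $\|w_t\|<D/2$. Then (4) holds, and each active round has regret at least $D/2$ against $De$. If the stopping condition is reached, the norm is at least $D/2\ge r+D/4$.

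**Case $r>D/4$.** Choose a unit vector $e\perp y$. As long as the learning rates used in this phase sum to less than $r/4$, play

$$c_t=\frac{e+\sigma_t\,y/r}{\sqrt2},\qquad \sigma_t=\frac{D/8-\langle e,w_t\rangle}{\langle y/r,w_t\rangle}.$$

We check by induction that $\|c_t\|\le1$. The earlier steps of the phase give $\|w_t-y\|<r/4$. So the denominator of $\sigma_t$ is at least $3r/4$, and its numerator has absolute value at most $r/2+r/4$. Hence $|\sigma_t|\le1$ and $\|c_t\|\le1$.

By construction $\langle c_t,w_t\rangle=D/(8\sqrt2)$, so (4) holds. The regret of the round against $De$ is $7D/(8\sqrt2)\ge D/2$. Moreover,

$$\|w_{t+1}\|^2\ge\|w_t\|^2+2\eta_t\langle c_t,w_t\rangle=\|w_t\|^2+\frac{\eta_tD}{4\sqrt2}.$$

If the stopping condition is reached, the squared norm is at least $r^2+rD/(16\sqrt2)$. This is at least $(r+D/50)^2$, because $D<4r$ and $\frac1{25}+\frac4{2500}<\frac1{16\sqrt2}$.

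**Every phase reaches its stopping condition.** Otherwise all rounds of some phase $k$ are active. By (4), each earlier round has regret at least $-3D/2$ against $De$. Hence

$$\operatorname{Regret}_{8^k}(De)\ge\frac78\,8^k\cdot\frac D2-8^{k-1}\cdot\frac{3D}2=\frac{8^kD}4,$$

which contradicts keeping up with $\rho$.

**The final rounds.** Let $\Sigma=\sum_{k=k_0}^K\rho(8^k)$. After phase $K$ the norm is at least $\Sigma/50$. By (4), the regret against $0$ is at least $-8^K\rho(8^K)/2\ge-\sqrt T\,\Sigma/200$. At least $T/2$ rounds remain, so Lemma 1 gives

$$\operatorname{Regret}_T(0)\ge\Big(\frac1{50\sqrt2}-\frac1{200}\Big)\sqrt T\,\Sigma\ge\frac{\sqrt T\,\Sigma}{120}.$$

It remains to compare $\Sigma$ with $b_\rho$. If $i\ge3k_0+7$ and $2^i\le\sqrt T$, then $k=\lfloor(i-7)/3\rfloor$ lies in $[k_0,K]$ and $\rho(2^i)\le512\rho(8^k)$. Each $k$ arises from at most three values of $i$. Therefore

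$$b_\rho(T)/\sqrt T\le1536\,\Sigma+\sum_{i<3k_0+7}\rho(2^i).$$

The last sum does not depend on $T$, while $\Sigma\to\infty$. So $b_\rho(T)\le1537\sqrt T\,\Sigma$ for large $T$. ∎

## Appendix B. Proof of Theorem 2

Let $n$ be the largest power of $4$ with $n\le T/2$, so that $n>T/8$. Let $J$ be the $4\times4$ all-ones matrix, and let $H$ be the $n\times n$ Kronecker power of $J-2I$. The entries of $H$ are $\pm1$, its rows are orthogonal, and each row sums to $\sqrt n$.

Define $e=\mathbf 1_d/\sqrt d$ and $a_i=(H_i\otimes\mathbf 1_{d/n})/\sqrt d$, where $H_i$ is row $i$. These vectors are flat, the $a_i$ are orthonormal, and $\langle a_i,e\rangle=1/\sqrt n$.

Repeat the loss $[U-\langle e,\cdot\rangle]_+$. Then $w_t=\xi_te$ with $\xi_t\ge0$. Put $y_t=\mathbb E\min\{\xi_t,U\}$. The expected regret of round $t$ is $U-y_t$ against $Ue$, and $-y_t$ against $0$. It suffices to show that $y_t\le U/2$ for $t\le\sqrt T/6$.

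Suppose not, and let $\tau\le\sqrt T/6$ be the first index with $y_{\tau+1}>U/2$. Consider the fixed sequence that has $\tau$ copies of this loss, followed by $[\langle a_i,\cdot\rangle]_+$ for $i=1,\dots,n$. It fits in $T$ rounds.

Since the learner is decay-free, its iterate in round $\tau+i$ lies in $\xi'e+\operatorname{span}(a_1,\dots,a_{i-1})$ for some $\xi'\ge\xi_{\tau+1}$. It therefore pays at least $\xi_{\tau+1}/\sqrt n$ in that round. Hence

$$\mathbb E\operatorname{Regret}_T(0)>\frac U2(\sqrt n-\tau)\ge\frac{U\sqrt T}2\Big(\frac1{\sqrt8}-\frac16\Big)\ge\frac{U\sqrt T}{12}\ge B,$$

a contradiction. ∎

## Appendix C. Proofs of Theorem 3 and Corollary 4

Phase $k$ consists of the rounds that begin with counter value $k$. Let $K$ be the phase of round $T$. Let $z_k$ be the value of $v$ after step 4 in the last round of phase $k$, where phase $K$ is cut at round $T$. Let $x_t$ and $x_t^+$ be the residual before and after step 4.

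**Lemma 2.** *Algorithm 1 satisfies*

$$\sum_{t=1}^T\big(\langle g_t,x_t-x_t^+\rangle+\langle g_t^+,x_t^+\rangle\big)\le\sqrt{Q_T}\sum_{k<K}\|z_k\|.$$

*Proof.* If $\langle g_t,x_t\rangle\le0$, then $\mu_t=0$, $x_t^+=x_t$, and the summand is nonpositive. Otherwise $\langle g_t,x_t\rangle=\mu_t\|g_t\|^2$, and the summand equals $\mu_tq_t$. In both cases $\|x_t\|^2-\|x_t^+\|^2=\mu_t^2q_t$.

Consider $(\|x\|^2+\sum\mu_t^2q_t)^{1/2}$, where the sum is over the steps taken so far. This quantity starts at zero and is unchanged by step 4. By the triangle inequality in $\mathbb R^{d+1}$, the transfer of $z_k$ increases it by at most $\|z_k\|$. Hence $(\sum_{t\le T}\mu_t^2q_t)^{1/2}\le\sum_{k<K}\|z_k\|$. Applying Cauchy–Schwarz to $\sum_t\mu_tq_t$ finishes the proof. ∎

**Proof of Theorem 3.** Step 5 preserves $v+x$, so $w_{t+1}=w_t-h_t\lambda_tg_t$ and the algorithm is a rule.

Write $U=\|u\|$, $Q=\max\{1,Q_T\}$ and $m_k=2^kD_k$. Then $2m_k\le m_{k+1}\le4m_k$. Let $S_k$ be the sum of $q_t$ over phase $k$. By (2), (3) and Lemma 2, the regret is at most $\sum_{k\le K}A_k$, where

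$$A_k=\frac{2U\|z_k\|-\|z_k\|^2}{2\nu_k}+\frac{\nu_kS_k}2+\mathbf 1_{k<K}\|z_k\|\sqrt Q .$$

The stopping rule gives $\|z_k\|\le7D_k$ and $S_k\le\min\{Q,2\cdot4^k\}\le2^k\sqrt{2Q}$. So, for every $k$,

$$A_k\le7U2^k+8D_k\sqrt Q. \tag{5}$$

Let $j_1\ge1$ be the least integer with $4^{j_1}>Q$. Let $j_2=\lceil\log_2\tau\rceil$ and $j=\max\{j_1,j_2\}$. For $k\ge j$ we have $D_k\ge U$ and $S_k\le Q<4^k$. Put $\zeta=\|z_k\|/D_k$.

- If $j\le k<K$, the phase ended because $\zeta\ge6$. Hence $A_k\le m_k(2\zeta-\zeta^2/2+1/2)\le-5m_k$.
- If $k=K\ge j$, then $A_K\le m_K(\zeta-\zeta^2/2+1/2)\le m_K$.

If $K>j$, the term $A_{K-1}$ cancels $A_K$ because $m_K\le4m_{K-1}$. So the phases $k\ge j$ always contribute at most $m_j$. Using (5) for the other phases,

$$\operatorname{Regret}_T(u)\le8m_j+8\sqrt Q\sum_{k<j}D_k\le8m_j+8b_\rho(Q)+8\sum_{j_1\le k<j}m_k\le8b_\rho(Q)+16m_j.$$

Finally, $m_{j_1}\le4m_{j_1-1}\le4b_\rho(Q)$ and $m_{j_2}\le4\tau\rho(\tau)$. This proves the first claim.

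Now use the schedule $\rho'(t)=\rho(512t)$, for which $b_{\rho'}\le512\,b_\rho$. Taking $u=0$ and $\tau=1$ gives $\operatorname{Regret}_T(0)\le136\cdot512\,b_\rho(T)$. For $t\ge512$ and $\|u\|\le\rho(t)$, taking $\tau=t/512$ gives

$$\operatorname{Regret}_t(u)\le72\cdot512\,\sqrt t\,(1+\log_4t)\rho(t)+t\rho(t)/8.$$

This is at most $t\rho(t)/5$ once $t$ exceeds an absolute constant. ∎

**Proof of Corollary 4.**

*Part 1.* Take $\rho\equiv1$, so that $b_\rho(T)=\sqrt T(1+\lfloor\log_4T\rfloor)$. Theorem 3 gives the upper bound. A rule with regret $o(\sqrt T\ln T)$ would keep up with $\rho$, which contradicts Theorem 1.

*Part 2.* A rule with the stated bound keeps up with every constant schedule $\rho\equiv U$. Theorem 1 gives $F(0)\varphi(T)\ge cU\sqrt T\log_4T$ for all large $T$. Since $U$ is arbitrary, the ratio tends to infinity.

Conversely, let $\psi(t)=\inf_{T\ge t}\varphi(T)/(\sqrt T\ln(eT))$. This function is positive, nondecreasing and unbounded. Then $\rho(t)=\inf_{s\ge1}\psi(s)\max\{1,t/s\}$ is a schedule with $\rho\le\psi$. It is unbounded because $\rho(t)\ge\min\{\psi(1)\sqrt t,\psi(\sqrt t)\}$. We have $b_\rho(T)\le\varphi(T)$ and $\varphi(T)\ge\psi(1)$, so Theorem 3 gives the claim.

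*Part 3.* Put $a=1/(2p-1)$, $\alpha_*=p/(2p-1)=(1+a)/2$ and $\rho(t)=t^a$. Then $b_\rho(T)=\Theta(T^{\alpha_*})$.

If $\alpha<\alpha_*$, then $ap+\alpha<1+a$. A rule with exponent $\alpha$ would therefore keep up with $\rho$, which contradicts Theorem 1 at $u=0$.

For the upper bound, Theorem 3 gives regret $O(T^{\alpha_*}+U^{2p})$, where $U=\|u\|$. This suffices when $U^p\le T^{\alpha_*}$. Otherwise $U^{p-1}\ge T^{1-\alpha_*}$, and the Lipschitz property gives

$$\operatorname{Regret}_T(u)\le\operatorname{Regret}_T(0)+UT\le O(T^{\alpha_*})+U^pT^{\alpha_*}.$$

For decay-free learners we may assume $\alpha\ge1/2$, since raising $\alpha$ weakens the bound and $\alpha_*>1/2$. Apply Theorem 2 with $B=\Theta(T^\alpha)$, $U=12B/\sqrt T$ and $t=\lfloor\sqrt T/6\rfloor$. It yields $T^\alpha=O(T^{p(\alpha-1/2)+\alpha/2})$, which forces $\alpha\ge\alpha_*$. ∎

## Appendix D. Proof of Theorem 5

**Lemma 3.** *Let $U=\|u\|$. Over the first $N$ rounds of Algorithm 2, the right sides of (2) sum to at most*

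$$(s+1)U\Big(1+\ln\frac{M_{N+1}}{M_1}\Big)+\frac{M_1}2-\frac{M_{N+1}}2\Big(1-\frac{Q_N}{s^2}\Big).$$

*Proof.* Put $r_t=M_t/s$ and $\Delta_t=\|w_t\|^2-2\langle w_t,u\rangle$. Then $\lambda_t=r_t/s$, $\|w_t\|\le r_t$ and $\Delta_1=0$. By (3) and summation by parts, the sum is at most

$$-\frac s2\cdot\frac{\Delta_{N+1}}{r_{N+1}}-\frac s2\sum_{t=2}^{N+1}\Delta_t\Big(\frac1{r_{t-1}}-\frac1{r_t}\Big)+\frac{r_{N+1}Q_N}{2s}.$$

The first term is at most $sU$. If $r_t>r_{t-1}$, then $\|w_t\|=r_t$ and $\delta=r_t/r_{t-1}-1\le1/s$. Using $\delta\le(1+\delta)\ln(1+\delta)$,

$$-\Delta_t\Big(\frac1{r_{t-1}}-\frac1{r_t}\Big)\le(2U-r_t)\delta\le2U\Big(1+\frac1s\Big)\ln\frac{r_t}{r_{t-1}}-(r_t-r_{t-1}).$$

Both terms telescope, which gives the claim. ∎

We will also use the elementary inequality

$$a\Big(1+\ln\frac Mm\Big)-\kappa M\le a\ln\Big(1+\frac a{\kappa m}\Big)\qquad(a\ge0;\ \kappa,m,M>0). \tag{6}$$

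For $a>0$ it follows by maximizing the left side at $M=a/\kappa$.

**Proof of Theorem 5(b).** We have $1-Q_T/s^2\ge1-(1+\gamma)^{-2}\ge\gamma/2$. Apply Lemma 3, and then (6) with $a=(s+1)\|u\|\le3\sqrt T\|u\|$, $\kappa=\gamma/4$ and $m=2\epsilon$. ∎

**Proof of Theorem 5(a).** Fix a unit vector $e$ and repeat the loss $[U-\langle e,\cdot\rangle]_+$. Put $y_t=\min\{\langle e,w_t\rangle,U\}\ge0$ and

$$W_t=\epsilon-\operatorname{Regret}_t(0)=\epsilon+\sum_{i\le t}y_i .$$

The adversary could switch to Lemma 1 after any round $t<T$. The guarantee at the origin therefore implies $y_{t+1}\sqrt{T-t}\le W_t$. It follows that $W_\tau\le\epsilon\exp(\tau/\sqrt{T-\tau})$ for $\tau<T$.

Take $\tau=\lfloor\Lambda(\sqrt T-\Lambda)\rfloor\le T/4$. Then $\sqrt{T-\tau}\ge\sqrt T-\tau/\sqrt T\ge\sqrt T-\Lambda$, so $W_\tau\le\epsilon\exp(\Lambda)=U\sqrt T$. With zero losses after round $\tau$,

$$\operatorname{Regret}_T(Ue)\ge\tau U-W_\tau\ge U\big(\Lambda\sqrt T-\Lambda^2-1-\sqrt T\big).\qquad∎$$

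## Appendix E. Proofs of Theorems 6 and 7

**Lemma 4.** *Run Algorithm 3 for $E$ episodes, of which the last may be incomplete. Let $M^*$ be the largest stake reached. The right sides of (2) sum to at most*

$$\frac m2-\frac{M^*}8+4\sqrt n\,\|u\|\Big(2E+\ln\frac{M^*}m\Big).$$

*Proof.* Let $m_i$ and $m_i'$ be the initial and final stakes of episode $i$. Its sum of $q_t$ is at most $n+1\le s^2/4$, and $s+1\le4\sqrt n$. By Lemma 3, the episode contributes at most

$$4\sqrt n\,\|u\|\Big(1+\ln\frac{m_i'}{m_i}\Big)+\frac{m_i}2-\frac{3m_i'}8 .$$

Since $m_{i+1}=m_i'/2$, the last two terms sum to at most $m/2-\sum_im_i'/8$. The logarithms sum to $(E-1)\ln2+\ln(m_E'/m)$. ∎

**Proof of Theorem 6, upper bound.** A complete episode lasts at least $n=T/(k+1)$ rounds. So $E\le k+1$, and at most $k$ restarts occur before round $T$. Lemma 4 and (6) give, for all $u$,

$$\operatorname{Regret}_T(u)\le\epsilon+8\|u\|\sqrt{T(k+1)}+4\|u\|\sqrt{\frac T{k+1}}\,\ln\Big(1+\frac{16\|u\|\sqrt T}\epsilon\Big).$$

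This equals $\epsilon$ at $u=0$. For $\|u\|=U$ it has the stated order, because $k+1\le\Lambda/6$ and $\epsilon\le U\sqrt T$. ∎

**Proof of Theorem 6, lower bound.** Let $n=\lfloor T/(2(k+1))\rfloor\ge T/(4(k+1))$ and $\tau=\lfloor\Lambda\sqrt n\rfloor\le T/2$. Fix a unit vector $e$. Let $W$ denote $\epsilon$ minus the current regret against $0$. Any sequence can be completed with zero losses, so $W\ge0$ always.

At an iterate $w$ with $\xi=\langle e,w\rangle$, the adversary acts as follows, until it has made $\tau$ pushes.

- **Push.** If $\xi\sqrt n\le W$, play $[U-\langle e,\cdot\rangle]_+$ once. This adds $\min\{\xi,U\}\le W/\sqrt n$ to $W$.
- **Block.** Otherwise, take an $(n-1)$-dimensional subspace $V$ orthogonal to $e$ and $w$. Choose an orthonormal basis $a_1,\dots,a_n$ of $\mathbb Re\oplus V$ with $\langle a_i,e\rangle=1/\sqrt n$. Play the losses $[\langle a_i,\cdot\rangle]_+$ in order.

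A block without a jump costs the learner $\xi\sqrt n>W$, which is impossible. Since $\tau+(k+1)n\le T$, there would be time to complete a $(k+1)$-st block, and it would need one jump too many. So there are at most $k$ blocks.

A block does not increase $W$, and its regret against $Ue$ is at least $-U\sqrt n$. Before push $i$ we therefore have $W\le\epsilon(1+1/\sqrt n)^{i-1}$. The total amount added by the pushes is at most $\epsilon\exp(\tau/\sqrt n)\le U\sqrt T$.

Using $\tau\ge(\Lambda-1)\sqrt n$ and $\sqrt T\le2(k+1)\sqrt n$,

$$\operatorname{Regret}_T(Ue)\ge\tau U-U\sqrt T-kU\sqrt n\ge U\sqrt n\,\big(\Lambda-3(k+1)\big)\ge\frac{U\Lambda}4\sqrt{\frac T{k+1}}.\qquad∎$$

**Proof of Theorem 7.** Write $U=\|u\|$. Let $(n_i,L_i)$ be the parameters of epoch $i$, let $M_i^*$ be its largest stake, and put $P_i=L_i\sqrt{n_i}$.

One round multiplies the stake by at most $1+1/s$. So in epoch $i$ we have $\ln(M_i^*/m)\le L_i+1$ and $E\le L_i$. By Lemma 4, the epoch contributes at most

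$$\epsilon2^{-i-1}-M_i^*/8+16UP_i.$$

Let $I$ be the epoch of round $T$, and write $(n,L,P)$ for its values. We use three facts.

1. Each change of epoch multiplies $P_i$ by at least $\sqrt2$. Hence $\sum_{i\le I}P_i\le3.5P$ and $2^I\le P^2$.
2. We have $nL\le\max\{2Q_T,L\}$. Indeed, $n$ doubles only after an epoch whose sum of $q_t$ is at least $n_iL_i$. When $L$ doubles, either the product is unchanged or $n=1$. Hence $P^2\le2Q_TL+L^2$.
3. If $L>1$, the last epoch that doubled $L$ reached a stake of at least $\epsilon2^{-I}e^{L/2}\ge\epsilon e^{L/2}/P^2$.

Summing over epochs gives

$$\operatorname{Regret}_T(u)\le\epsilon+56UP-\mathbf 1_{L>1}\frac{\epsilon e^{L/2}}{8P^2}.$$

If the right side is at most $\epsilon$, we are done. Otherwise, either $L=1$ or

$$e^{L/2}\le448\,UP^3/\epsilon\le448\,UL^3(1+2Q_T)^{3/2}/\epsilon .$$

Since $L^3\le87e^{L/4}$, both cases give $L=O(\Lambda_T)$. The theorem follows from $P\le\sqrt{2Q_TL}+L$. ∎
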